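# Minimax Robust Score Matching up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits an exponential family without evaluating its normalizing constant. Schwank, McCormack and Drton (2025) made it robust by means of the geometric median of means, with a contamination error that grows with the dimension. We show that under smoothness and nondegeneracy conditions, the rate $\varepsilon+\sqrt{r/n}$ is attainable in polynomial time. Here $r$ is the number of parameters and $\varepsilon$ is any proportion of inserted outliers bounded away from one half. When the outliers are in the majority, we compute a list of the smallest possible length, one member of which has dimension-free error. No draws from the model are required, and no mixing or high-temperature condition is imposed. The results cover graphical models of bounded degree, where the rate is minimax optimal for a known graph and the contamination term remains optimal for an unknown graph. The main idea is to learn the weight function of generalized score matching from the data.

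## 1 Introduction

A robust estimator of a high-dimensional parameter should be computable, should tolerate a large share of outliers, and should lose no more accuracy than necessary. These demands are especially hard to reconcile for exponential families

$$p(x\mid\theta)=\exp\big(\theta^\top t(x)-a(\theta)+b(x)\big),\qquad x\in\mathcal X\subset\mathbb R^m,\quad\theta\in\mathbb R^r,\tag{1}$$

in which neither computing $a(\theta)$ nor drawing samples is feasible.

Score matching (Hyvärinen, 2005) estimates $\theta$ by minimizing a convex quadratic loss that does not involve $a(\theta)$. Schwank, McCormack and Drton (2025) aggregate the coefficients of this loss with the geometric median of means. They select that median for three reasons: it keeps the loss convex, it is computable, and it has a high breakdown point. With a proportion $\varepsilon$ of outliers, however, their error bounds are of order $\sqrt{\varepsilon\operatorname{tr}\Sigma}$, where $\Sigma$ is the covariance matrix of the coefficients. Their guarantee for graphical models accordingly needs $\varepsilon$ to vanish as the dimension grows.

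The main result of this paper, Corollary 3.4, is a polynomial-time estimator with

$$\|\hat\theta-\theta_0\|\le C\Big(\varepsilon+\sqrt{\frac{r+\log(1/\delta)}{n}}\Big)$$

with probability at least $1-2\delta$, for every proportion $\varepsilon\le\bar\varepsilon<1/2$ of inserted outliers. The constant is free of the dimension, and there is no logarithmic loss. The estimator uses the model only through derivatives of $t$ and $b$ at the observations.

Two observations drive the proof. First, a smooth weight can be placed inside the score matching loss without biasing it. We may therefore downweight a constant share of the clean data in order to suppress a very small share of outliers. Second, a single observation constrains many directions of the parameter space at once. After a denoising step, $O(\log r)$ clean observations locate the parameter, and so few can be found by random subsampling at any fixed contamination level.

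Section 2 reviews score matching and earlier work. Section 3 presents the estimators and their guarantees. Section 4 applies them to graphical models and gives a lower bound. All proofs are in the appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and $\preceq$ is the positive semidefinite order. For a measure $\mu$ we write $\mu[f]=\int f\,d\mu$, so $\mu[1]$ is its mass. The true distribution is $P$, with parameter $\theta_0$. The empirical measure of the $n$ observations is $Q$. Constants $c,C>0$ may change from line to line. For $0<\delta<1$, put

$$\xi=\sqrt{(r+\log(1/\delta))/n}.$$

## 2 Preliminaries

### 2.1 Generalized score matching

Let $\mathcal X$ be a product of open intervals, and let $t\in C^3$ and $b\in C^2$. Following Hyvärinen (2007) and Yu, Drton and Shojaie (2019), fix nonnegative $C^2$ functions $h_1,\dots,h_m$ and define

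$$\Gamma=\sum_j h_j\,\partial_jt\,\partial_jt^\top,\qquad g=-\sum_j\big(\partial_j(h_j\partial_jt)+h_j\,\partial_jb\,\partial_jt\big),\qquad \psi_\theta=\Gamma\theta-g.$$

These are functions of $x$, and $\psi_\theta$ is defined for every $\theta\in\mathbb R^r$. Write $\nabla_h=(\sqrt{h_j}\,\partial_j)_{j\le m}$. Let $J$ and $H_\theta$ be the $m\times r$ matrices with columns $\nabla_ht_e$ and $\nabla_h\psi_{\theta,e}$, so that $\Gamma=J^\top J$.

Replacing each $h_j$ by $wh_j$, for a scalar function $w\ge0$, gives the convex quadratic loss

$$L_w(\theta)=\tfrac12\theta^\top Q[w\Gamma]\,\theta-\theta^\top Q[wg-J^\top\nabla_hw].$$

Its gradient is $Q[\Psi_\theta w]$, where $\Psi_\theta w=w\psi_\theta+J^\top\nabla_hw$. The product of $\Psi_{\theta_0}w$ with the true density is a divergence. In the absence of boundary terms,

$$P[\Psi_{\theta_0}f]=0\quad\text{for every bounded }f\in C^1\text{ with bounded }\nabla_hf.\tag{2}$$

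### 2.2 Weighting and robustness

Prescribed decaying weights can give score matching a bounded influence function (Barp et al., 2019); see also Eguchi (2025). Bounded influence does not yield a dimension-free bias (He and Simpson, 1993).

Dimension-free errors in polynomial time go back to Diakonikolas et al. (2016), whose filter downweights observations along directions of large variance. Filters for gradients or moment conditions give error of order $\sqrt\varepsilon$ (Diakonikolas et al., 2019; Rohatgi and Syrgkanis, 2022); see also Zhang and Singer (2026). Diakonikolas et al. (2021) obtain $\varepsilon\log(1/\varepsilon)$ for exponential families that can be sampled efficiently and have uniformly subexponential sufficient statistics. These guarantees require a small $\varepsilon$.

For inserted outliers, error $O(\varepsilon)$ in polynomial time is known for Gaussian means (Diakonikolas et al., 2018) and Gaussian regression (Diakonikolas et al., 2023). Those methods retain almost all clean observations and finish with medians, which relies on symmetry. Our first estimator is also a filter, but it uses (2) in place of both features.

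Our second estimator builds on the list-decoding program of Charikar, Steinhardt and Valiant (2017), in which each observation chooses its own parameter within a common ellipsoid. We combine it with random subsampling (Fischler and Bolles, 1981).

## 3 Score matching with learned weights

### 3.1 Contamination and model assumptions

We consider two forms of rowwise contamination.

- **Insertion.** An adversary sees $(1-\varepsilon)n$ independent draws from $P$, adds $\varepsilon n$ arbitrary points of $\mathcal X$, and reorders the sample.
- **Replacement.** An adversary sees $n$ independent draws from $P$ and replaces $\varepsilon n$ of them by arbitrary points of $\mathcal X$.

The Tukey–Huber model reduces to insertion by conditioning on which rows are contaminated. Their proportion is at most $\varepsilon+\xi$ with probability at least $1-\delta$.

The model assumptions involve a set $\mathcal M$ of test matrices.

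**(A1)** The parameter $\theta_0$ lies in a known compact set $\Theta\subset\mathbb R^r$ of diameter at most $D$, where $D\ge1$. The set $\mathcal M$ is compact and convex, and consists of positive semidefinite matrices of trace at most one. It contains $0$, $I/r$, and $uu^\top$ for every unit vector $u$ parallel to a difference of two points of $\Theta$.

**(A2)** Identity (2) holds. For all $x\in\mathcal X$, $\theta\in\Theta$ and $M\in\mathcal M$,
$$\langle M,\Gamma(x)\rangle\le B,\qquad\langle M,H_\theta(x)^\top H_\theta(x)\rangle\le B.$$

**(A3)** $P[\Gamma]\succeq\gamma I$ for some $\gamma>0$.

The default choice is $\mathcal M=\{M\succeq0:\operatorname{tr}M\le1\}$. The bounds in (A2) then say that $J$ and $H_\theta$ have bounded operator norms. A smaller $\mathcal M$ will exploit sparsity in Section 4. We also use the symmetric convex set

$$\mathcal U=\{u:uu^\top\preceq M\text{ for some }M\in\mathcal M\}.$$

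It lies in the unit ball, and it contains $(\theta-\theta')/\rho$ whenever $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|\le\rho$.

Running times count arithmetic operations, derivative evaluations, projections onto $\Theta$, and convex programs of polynomial size involving $\mathcal M$. In our examples the projections take polynomial time and the programs are semidefinite. The proofs only compare objective values, so inverse polynomial accuracy suffices.

### 3.2 An estimator based on a learned weight function

Given a current value $\bar\theta\in\Theta$ and a radius $\rho>0$, put $\sigma=\max(1,\rho)$, $H=H_{\bar\theta}$, and

$$\varphi=\psi_{\bar\theta}/\sigma,\qquad s_M=\varphi^\top M\varphi,\qquad w_M=(1+s_M)^{-2}.$$

Like the weights in Weiszfeld's algorithm for the geometric median, $w_M$ decreases with a norm of the residual. Here the norm is learned, using the statistic

$$c_{M,U}=w_Ms_U+\sigma^{-1}\langle\nabla_hw_M,JU\varphi\rangle+\sigma^{-2}w_M\langle U,J^\top H\rangle.\tag{3}$$

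This is the inner product of $U$ with the matrix whose columns are $\sigma^{-1}\Psi_{\bar\theta}(w_M\varphi_e)$. At $\bar\theta=\theta_0$ the clean data contribute mean zero by (2). Thus $Q[c_{M,U}]$ essentially measures the weighted second moment of the outliers alone.

**Definition 3.1.** A *round* with input $(\bar\theta,\rho)$ has three steps.

1. Set $M_0=I/r$. For $k=0,\dots,r-1$, let $U_k$ maximize $Q[c_{M_k,U}]$ over $U\in\mathcal M$, call the maximum $\lambda_k$, and set $M_{k+1}=M_k+U_k/r$. Let $w=w_{M_k}$ for an index with the smallest $\lambda_k$.
2. Let $\tilde\theta$ minimize $L_w$ over $\bar\theta+\rho\,\mathcal U$.
3. Return a point $\theta^+\in\Theta$ nearest to $\tilde\theta$.

Given a starting point and a radius $\rho_0$, the estimator $\hat\theta$ is obtained by successive rounds with radii $\rho_j=2^{-j}\rho_0$, for as long as $\rho_j\ge n^{-1/2}$.

The procedure is deterministic and does not use $\varepsilon$, $\delta$, $B$ or $\gamma$. For the default $\mathcal M$, Step 1 consists of $r$ eigenvector computations.

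### 3.3 A first guarantee under contamination

Put $\zeta=\varepsilon+\xi$ under insertion, and $\zeta=\varepsilon\log^2(e/\varepsilon)+\xi$ under replacement.

**Theorem 3.2.** *Assume (A1)–(A3). There are $c,C>0$, depending only on $B$ and $\gamma$, such that the following holds. If $\zeta\le c$, then with probability at least $1-\delta$, the estimator started anywhere in $\Theta$ with $\rho_0=D$ satisfies*
$$\|\hat\theta-\theta_0\|\le C\zeta.$$

A logarithmic loss under replacement is to be expected. For statistical query algorithms it is unavoidable even in the Gaussian location model (Diakonikolas, Kane and Stewart, 2017).

### 3.4 Guarantees at every contamination level

Larger proportions of outliers call for two further conditions.

**(A4)** For each $\eta>0$ there is $\kappa(\eta)>0$ such that $P(u^\top\Gamma u<\kappa(\eta))\le\eta$ for all unit vectors $u$.

**(A5)** For all $q$, all $x_1,\dots,x_q\in\mathcal X$, and independent uniform signs $\varsigma_i$,
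$$\mathbb E\sup_{M\in\mathcal M}\Big|\sum_{i\le q}\varsigma_i\langle M,\Gamma(x_i)\rangle\Big|\le B\sqrt{2q\log(2r)}.$$

Condition (A4) implies (A3). For the default $\mathcal M$, condition (A5) follows from (A2) and the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1).

**Theorem 3.3.** *Assume (A1), (A2), (A4) and (A5). Fix an integer $\ell\ge1$ and $\alpha\in(1/(\ell+1),1]$. There are $c,R,K>0$, depending only on $\ell,\alpha,B,\kappa$, and a randomized algorithm with running time $(2r)^K\operatorname{poly}(n,m,\log D,\log(1/\delta))$, with the following property.*

*If $\varepsilon\le1-\alpha$ and $\xi\le c$, then under either contamination model, with probability at least $1-2\delta$, the algorithm returns at most $\ell$ points of $\Theta$, one of which is within distance $R$ of $\theta_0$.*

The threshold $1/(\ell+1)$ is sharp. Equal-sized samples from $\ell+1$ mutually distant parameters leave each of them a possible truth.

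Taking $\ell=1$ and using the output to start Definition 3.1 with $\rho_0=R$ gives the main result.

**Corollary 3.4.** *Assume (A1), (A2), (A4) and (A5), and fix $\bar\varepsilon<1/2$. There are $c,C>0$, depending only on $\bar\varepsilon,B,\kappa$, and a polynomial-time estimator with the following property. Under insertion with any $\varepsilon\le\bar\varepsilon$, and for $\xi\le c$,*
$$\|\hat\theta-\theta_0\|\le C(\varepsilon+\xi)$$
*with probability at least $1-2\delta$.*

## 4 Application to high-dimensional graphical modeling

Consider a pairwise interaction model with $b=0$. It has one statistic $t_{jk}(x_j,x_k)$ for each edge of a candidate graph $\mathcal G$, and one or two univariate statistics for each node. A complete $\mathcal G$ means that the graph is unknown.

Let $E_j$ index the statistics involving $x_j$. Let $\Theta$ consist of the vectors with entries in $[-\beta,\beta]$ whose nonzero interactions form a graph of maximum degree at most $d$. Adapting the sparse relaxation used by Balakrishnan et al. (2017), put

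$$\|M\|_{(1)}=\sum_j\sum_{e,e'\in E_j}|M_{ee'}|,\qquad\mathcal M=\{M\succeq0:\operatorname{tr}M\le1,\ \|M\|_{(1)}\le4d+4\}.$$

**Proposition 4.1.** *Suppose that the following hold for some constant $K_0$.*

1. *Each $h_j$ depends only on the coordinates in a set $W_j\ni j$ of size at most $d+1$, and each coordinate belongs to at most $d+1$ of these sets.*
2. *$h_j\le\min\{1,K_0\operatorname{dist}(x_j,\partial\mathcal X_j)^2\}$.*
3. *The functions $h_j\partial_jt_e\,\partial_jt_{e'}$ and $\partial_j(h_j\partial_jt_e)$, and their first partial derivatives, are bounded by $K_0$ in absolute value.*

*Then (A1), (A2) and (A5) hold with $B$ depending only on $d,\beta,K_0$. Projection onto $\Theta$ takes polynomial time.*

We verify the remaining condition (A4) for two families.

**Square root graphical model** (Inouye, Ravikumar and Dhillon, 2016). Here $\mathcal X=(0,\infty)^m$, with statistics $\sqrt{x_jx_k}$, $x_j$ and $\sqrt{x_j}$. Assume that $\mathcal G$ has maximum degree at most $d$ and that $\max_jP[x_j]\le\beta$. Let $W_j$ consist of $j$ and its neighbors in $\mathcal G$, and take $h_j=\prod_{k\in W_j}\exp(-x_k-1/x_k)$.

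**Centered truncated Gaussian model.** Here $\mathcal X=(-1,1)^m$, with statistics $x_jx_k$ and $x_j^2$. The graph $\mathcal G$ is arbitrary, and the interaction matrix need not be definite. Take $h_j=(1-x_j^2)^2$.

**Theorem 4.2.** *Fix $d\ge1$ and $\beta\ge2$. For both families, Theorems 3.2 and 3.3 and Corollary 3.4 apply, with constants that depend on the model only through $d$ and $\beta$.*

*Conversely, in the Tukey–Huber model with $\varepsilon<1/2$, every estimator has error at least $c(\varepsilon+\sqrt{m/n})$ with probability at least $1/8$, for some member of the family and some contamination.*

When $\mathcal G$ has bounded degree, $r$ is of order $m$, so the minimax rate is attained. When the graph is unknown, the upper bound is of order $\varepsilon+m/\sqrt n$, which is optimal once $n\ge m^2/\varepsilon^2$. If all nonzero interactions have magnitude at least $\theta_{\min}$, thresholding at $\theta_{\min}/2$ misclassifies at most $C(\varepsilon+\xi)^2/\theta_{\min}^2$ pairs in the entire graph.

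The bound $\beta$ is arbitrary, which takes these models outside the reach of methods that need a sampler. For example, put interactions $-\beta$ on a cubic graph in the second family. For large $\beta$, a typical draw rounds to a nearly maximum cut, and finding such cuts is NP-hard (Berman and Karpinski, 1999).

## 5 Conclusion and future work

For the models considered here, an intractable normalizing constant does not prevent the optimal contamination error, the optimal breakdown point, or the optimal list length from being attained in polynomial time.

Several limitations remain. The exponent $K$ in Theorem 3.3 depends on the model constants and on $\ell$ and $\alpha$, and the procedures have not been studied numerically. For unknown graphs, we do not claim that the sampling term is optimal, and the bounds do not cover $n<m$. Unknown graphs combined with unbounded statistics, or with unknown linear terms, need an extension of the assumptions.

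## References

Balakrishnan, S., Du, S., Li, J., Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.

Barp, A., Briol, F.-X., Duncan, A., Girolami, M., Mackey, L. (2019). Minimum Stein discrepancy estimators. *NeurIPS*.

Berman, P., Karpinski, M. (1999). On some tighter inapproximability results. *ICALP*.

Charikar, M., Steinhardt, J., Valiant, G. (2017). Learning from untrusted data. *STOC*.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.

Chen, M., Gao, C., Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Depersin, J., Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* 50.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

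Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Steinhardt, J., Stewart, A. (2019). Sever: a robust meta-algorithm for stochastic optimization. *ICML*.

Diakonikolas, I., Kane, D., Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.

Diakonikolas, I., Kane, D., Pensia, A., Pittas, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547.

Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kane, D., Stewart, A., Sun, Y. (2021). Outlier-robust learning of Ising models under Dobrushin's condition. *COLT*.

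Eguchi, S. (2025). Robust inference using density-powered Stein operators. arXiv:2511.03963.

Fischler, M., Bolles, R. (1981). Random sample consensus. *Comm. ACM* 24.

Gabow, H. (1983). An efficient reduction technique for degree-constrained subgraph and bidirected network flow problems. *STOC*.

Giné, E., Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.

Goldberg, P., Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

He, X., Simpson, D. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Hyvärinen, A. (2007). Some extensions of score matching. *Comput. Statist. Data Anal.* 51.

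Inouye, D., Ravikumar, P., Dhillon, I. (2016). Square root graphical models. *ICML*.

Rohatgi, D., Syrgkanis, V. (2022). Robust generalized method of moments: a finite sample viewpoint. *NeurIPS*.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

Schwank, R., McCormack, A., Drton, M. (2025). Robust score matching. arXiv:2501.05105.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Yu, S., Drton, M., Shojaie, A. (2019). Generalized score matching for non-negative data. *J. Mach. Learn. Res.* 20.

Zhang, L., Singer, A. (2026). Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718.

# Appendix

## A Regularity of the clean sample

Write $\psi_0=\psi_{\theta_0}$ and $S_U=\psi_0^\top U\psi_0$. For $U\in\mathcal M$, $u\in\mathcal U$, $\theta\in\Theta$ and $v\in\mathbb R^r$, assumption (A2) and the Cauchy–Schwarz inequality give

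$$\|JUv\|^2,\ \|H_\theta Uv\|^2\le B\,v^\top Uv,\qquad|\langle U,J^\top H_\theta\rangle|\le B,\qquad\|Ju\|^2\le B.\tag{4}$$

Since $\psi_\theta=\psi_0+J^\top J(\theta-\theta_0)$, they also give

$$\psi_\theta^\top U\psi_\theta\le2S_U+2B^2\|\theta-\theta_0\|^2.\tag{5}$$

The first lemma obtains concentration without mixing, in the spirit of Chatterjee (2007).

**Lemma A.1.** *Under (A1) and (A2), $P[\exp(S_U/(6B))]\le2$ for all $U\in\mathcal M$.*

*Proof.* Write $S=S_U$. For an integer $k\ge1$ and $a>0$, let $\phi(s)=s^{k-1}(1+s/a)^{-k}$. Then $s|\phi'(s)|\le k\phi(s)$. Each function $f_e=\phi(S)(U\psi_0)_e$ is bounded and has bounded $\nabla_hf_e$. Take coordinate $e$ of (2) for $f_e$, and sum over $e$:

$$P[S\phi(S)]=-P\big[\phi(S)\langle U,J^\top H_{\theta_0}\rangle+2\phi'(S)\langle JU\psi_0,H_{\theta_0}U\psi_0\rangle\big].$$

By (4), the right side is at most $3kB\,P[S^{k-1}]$. Letting $a\to\infty$ and using induction gives $P[S^k]\le(3B)^kk!$. Summing the exponential series proves the claim. ∎

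Call $(\bar\theta,\rho,M,U,u)$ *admissible* if $\bar\theta\in\Theta$, $\rho\ge\|\bar\theta-\theta_0\|$, $M\in2\mathcal M$, $U\in\mathcal M$ and $u\in\mathcal U$. For such a tuple, (5) gives $s_U\le2S_U+2B^2$ and $s_M\le2S_M+4B^2$. Hence each fixed moment of $s_U$ and $s_M$ under $P$ is bounded by a constant.

**Lemma A.2.** *Assume (A1) and (A2), $1-\varepsilon\ge\alpha>0$ and $\xi\le1$. With probability at least $1-\delta$ there is a measure $0\le G\le Q$ with the following properties, where $C=C(B,\alpha)$.*

*(a) $G[1]\ge1-\varepsilon-C\xi$.*

*(b) $G[S_U]\le C$ for all $U\in\mathcal M$.*

*(c) $G(\|Jv\|^2<t)\le P(\|Jv\|^2<t)+C\xi$ for all $v\in\mathbb R^r$ and $t>0$.*

*(d) For all admissible tuples, $|G[F]-P[F]|\le C\zeta$ for each of the functions*
$$F=c_{M,U},\qquad F=u^\top\Psi_{\theta_0}w_M,\qquad F=w_M\|Ju\|^2.$$

*Proof.* The Gaussian rounding and minimax argument in Step 3 follow ideas of Depersin and Lecué (2022) and Diakonikolas, Kane and Pensia (2020).

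*Step 1: a representation with $O(r)$ parameters.* Let $\omega$ collect independent variables $y,y_1,\dots,y_6\sim\mathcal N(0,M)$, $z\sim\mathcal N(0,U)$, and a standard exponential variable $Z$. Since $\mathbb E\exp(-(y^\top\varphi)^2/2)=(1+s_M)^{-1/2}$,

$$(1+s_M)^{-k}=\mathbb E_\omega\,1\Big\{\sum_{i\le2k}(y_i^\top\varphi)^2\le2Z\Big\},\qquad k=2,3.$$

Moreover,

$$\nabla_hw_M=-4\sigma^{-1}(1+s_M)^{-3}HM\varphi.\tag{6}$$

Each $F$ in (d) is therefore a sum of at most three terms $\mathbb E_\omega f(x,\omega)$. In each term, $f$ is one of the two indicators above multiplied by one of

$$(z^\top\varphi)^2,\qquad\sigma^{-2}\langle Jz,Hz\rangle,\qquad-4\sigma^{-2}(y^\top\varphi)(z^\top\varphi)\langle Hy,Jz\rangle,$$
$$u^\top\psi_0,\qquad-4\sigma^{-1}(y^\top\varphi)\langle Hy,Ju\rangle,\qquad\|Ju\|^2.$$

We also count $(z^\top\psi_0)^2$, without an indicator, among the functions $f$.

Choose $U'\in\mathcal M$ with $uu^\top\preceq U'$, and put $M'=(M+U+U')/4\in\mathcal M$. Gaussian moment bounds, (A2), (5) and Hölder's inequality give

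$$\big(\mathbb E_\omega|f(x,\omega)|^4\big)^{1/4}\le C\big(1+S_{M'}(x)\big).\tag{7}$$

Let $\mathcal C$ consist of all sets $\{x:\pm f(x,\omega)>t\}$ and $\{x:\|J(x)v\|^2<t\}$ with $t>0$. Recall that $\psi_{\bar\theta}$ and $H_{\bar\theta}$ are affine in $\bar\theta$. Each set is thus described by one of a fixed number of formulas. Each formula has at most two polynomial inequalities of bounded degree in at most $10r+3$ real parameters. By Goldberg and Jerrum (1995), such a class has VC dimension $V\le Cr$.

*Step 2: clipped averages.* Let $P_n$ be the empirical measure of the $n_0\ge\alpha n$ clean draws, before any replacement. The local maximal inequality for VC classes and Talagrand's inequality give the following bound (see Giné and Koltchinskii, 2006). For $0<p\le1$ and $v>0$, with probability at least $1-e^{-v}$,

$$\sup_{A\in\mathcal C,\,P(A)\le p}|P_n(A)-P(A)|\le C\big(\sqrt{p\,\Delta}+\Delta\big),\qquad\Delta=\frac{V\log(e/p)+v}{n_0}.$$

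Apply this with $p=2^{-k}$ and $v=\log(1/\delta)+k+1$ for all $k\ge0$. Then $\Delta\le C\xi^2\log(e/p)$, and the right side is at most $C\xi p^{1/3}$ when $p\ge\xi^{3/2}$. Hence, with probability at least $1-\delta$,

$$|P_n(A)-P(A)|\le C\xi P(A)^{1/3}+C\xi^{3/2}\qquad\text{for all }A\in\mathcal C.\tag{8}$$

We work on this event. By Young's inequality, (8) also gives $P_n(A)\le C(P(A)+\xi^{3/2})$.

Put $T=\xi^{-1/2}$, and let $f^T$ be $f$ clipped to $[-T,T]$. By (7) and Lemma A.1, $f$ has a bounded fourth moment under the joint law of $x\sim P$ and $\omega$. Integrate (8) over levels and apply Jensen's inequality in $\omega$:

$$\big|(P_n-P)[\mathbb E_\omega f^T]\big|\le C\xi\int_0^T\min(1,Ct^{-4})^{1/3}\,dt+CT\xi^{3/2}\le C\xi.\tag{9}$$

*Step 3: trimming.* If $S_U(x)>t$, then $(z^\top\psi_0(x))^2>t$ with probability at least $1/4$ over $z$. Under the joint law, $(z^\top\psi_0)^2$ is distributed as $S_U$ times an independent $\chi^2_1$ variable. Lemma A.1 and (8) therefore yield, for all $U\in\mathcal M$,

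$$P_n(S_U>t)\le C\big(e^{-c\sqrt t}+\xi^{3/2}\big),\qquad P_n[\min(S_U,T)^3]\le C.\tag{10}$$

The second bound follows by integrating the first.

Fix $U$, and let $G_U$ be $P_n$ restricted to $\{S_U\le T\}$. By (10), this removes mass at most $C\xi^{3/2}$. For $f=(z^\top\psi_0)^2$, we have $\mathbb E_\omega f=S_U$ and $0\le\mathbb E_\omega(f-f^T)\le15S_U^3/T^2$. Thus (9) and (10) give $G_U[S_U]\le P[S_U]+C\xi$.

The expression $G[S_U]-P[S_U]$ is affine in each of $G$ and $U$. The minimax theorem therefore provides a single measure $0\le G_0\le P_n$ such that

$$G_0[1]\ge1-C\xi^{3/2},\qquad G_0[S_U]\le P[S_U]+C\xi\quad\text{for all }U\in\mathcal M.\tag{11}$$

For the same $f$, (9) and the mass bound give $G_0[\mathbb E_\omega f^T]\ge P[S_U]-C\xi$. Subtracting this from (11) and applying Jensen's inequality gives

$$G_0[(S_U-T)_+]\le G_0[\mathbb E_\omega(f-T)_+]\le C\xi.\tag{12}$$

*Step 4: removing the clipping.* For any $f$ from Step 1, write $S=S_{M'}$. By (7),

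$$\mathbb E_\omega|f-f^T|\le C\min\Big\{1+S,\frac{(1+S)^3}{T^2}\Big\}\le C\,\frac{1+\min(S,T)^3}{T^2}+C(S-T)_+.$$

The right side has integral at most $C\xi$ under $P$, by Lemma A.1. The same holds under $G_0$, by (10) and (12). With (9) and (11), this shows that $|G_0[F]-P[F]|\le C\xi$ for every $F$ in (d).

*Step 5: contamination.* Under insertion, take $G=(1-\varepsilon)G_0$. Part (d) follows because $|P[F]|\le C$.

Under replacement, let $G$ be $G_0$ restricted to the surviving observations. Then $G_0-G$ has mass at most $\varepsilon$. With $t_0=C\log^2(e/\varepsilon)$, bounds (10) and (12) give

$$(G_0-G)[1+S]\le\varepsilon(1+t_0)+G_0[(S-t_0)_+]\le C\zeta.$$

Part (d) follows because $|F|\le C(1+S)$.

In both models, (a) and (b) follow from (11), and (c) follows from (8). ∎

## B Proof of Theorem 3.2

We may assume $\varepsilon\le1/2$ and $\xi\le1$. Work on the event of Lemma A.2 and write $Q=G+N$. Then $N$ is a nonnegative measure with $N[1]\le C\zeta$.

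**Lemma B.1.** *There is $C_1\ge1$ such that a round with $\|\bar\theta-\theta_0\|\le\rho$ and $\min(1,\rho)\ge C_1\zeta$ returns a point with $\|\theta^+-\theta_0\|\le\rho/2$.*

*Proof.* Put $\nu=\rho/\sigma=\min(1,\rho)$, so $\nu\ge\zeta$. Every $M_k$ lies in $2\mathcal M$ and dominates $I/r$. Let $M$ be one of these matrices and let $w=w_M$.

*Step 1: the statistic isolates the outliers.* By (4) and (6), $\|\nabla_hw\|\le3\sqrt B\,w$. Substituting in (3) gives, at every $x$,

$$|c_{M,U}-ws_U|\le w\big(3B\sqrt{s_U}+B\big)\le\tfrac12ws_U+C.$$

Since $\|\varphi\|^2\le rs_M$, identity (2) applies to each $w\varphi_e$. Also $\Psi_{\bar\theta}f=\Psi_{\theta_0}f+f\,\Gamma(\bar\theta-\theta_0)$. Therefore

$$|P[c_{M,U}]|=\sigma^{-1}\big|P[w\langle JU\varphi,J(\bar\theta-\theta_0)\rangle]\big|\le B\nu\,P[\sqrt{s_U}]\le C\nu.$$

Lemma A.2(d) gives $|G[c_{M,U}]|\le C\nu$. Hence, for all $U\in\mathcal M$,

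$$\tfrac12N[ws_U]-C\nu\le Q[c_{M,U}]\le\tfrac32N[ws_U]+C\nu.\tag{13}$$

*Step 2: some weight suppresses the outliers.* Because $U_k/r\preceq I/r\preceq M_k$, we have $s_{M_{k+1}}\le2s_{M_k}$. Consequently,

$$\frac1{1+s_{M_k}}-\frac1{1+s_{M_{k+1}}}\ge\frac{w_{M_k}s_{U_k}}{2r}.$$

Summing over $k$ gives $r^{-1}\sum_kw_{M_k}s_{U_k}\le2$ at every $x$. The upper bound in (13) then yields

$$\min_k\lambda_k\le3N[1]+C\nu\le C\nu.$$

From now on $w$ is the selected weight. By the lower bound in (13),

$$N[ws_U]\le C\nu\qquad\text{for all }U\in\mathcal M.\tag{14}$$

*Step 3: the weighted loss.* The point $\theta_0$ is feasible in Step 2 of Definition 3.1, and $u=(\tilde\theta-\theta_0)/(2\rho)$ lies in $\mathcal U$. Expanding $L_w(\tilde\theta)\le L_w(\theta_0)$ gives

$$\rho\,Q[w\|Ju\|^2]\le\big|Q[u^\top\Psi_{\theta_0}w]\big|.\tag{15}$$

By (2) and Lemma A.2(d), the measure $G$ contributes at most $C\zeta$ to the right side. For $N$, use the pointwise bound

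$$|u^\top\Psi_{\theta_0}w|\le w\big(\sigma|u^\top\varphi|+B\rho+3B\big).$$

By (14) and Cauchy–Schwarz, $N$ contributes at most $C\sigma\sqrt{\zeta\nu}$. Divide (15) by $\rho=\sigma\nu$, and use $Q\ge G$ and Lemma A.2(d) on the left. This gives

$$P[w\|Ju\|^2]\le C\sqrt{\zeta/\nu}.$$

Now (A3) and Cauchy–Schwarz imply

$$\gamma^2\|u\|^4\le P[\|Ju\|^2]^2\le P[w\|Ju\|^2]\cdot B\,P[1/w]\le C\sqrt{\zeta/\nu}.$$

For large $C_1$ we obtain $\|u\|\le1/8$, so $\|\tilde\theta-\theta_0\|\le\rho/4$. Since $\theta_0\in\Theta$, projection onto $\Theta$ at most doubles this distance. ∎

To prove the theorem, suppose $C_1\zeta\le1$, and let $j_*$ be the first index with $\rho_{j_*}<C_1\zeta$. All earlier rounds are executed, because $\zeta\ge n^{-1/2}$. By Lemma B.1, the error after them is at most $\rho_{j_*}$.

A round with radius $\rho$ moves the estimate by at most $2\rho$, whatever the data. The final error is therefore at most

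$$\rho_{j_*}+2\sum_{j\ge j_*}\rho_j=5\rho_{j_*}\le5C_1\zeta.\qquad∎$$

Lemma A.2 is uniform in $\bar\theta$ and $\rho$. The argument therefore also applies to any data-dependent starting point within distance $\rho_0$ of $\theta_0$.

## C Proofs of Theorem 3.3 and Corollary 3.4

Put

$$\alpha_0=\frac1{\ell+1},\qquad\eta=\frac{\alpha-\alpha_0}{\ell+2},\qquad\mu=\alpha_0+\eta,\qquad\kappa=\kappa(\eta/4).$$

Work on the event of Lemma A.2. For small enough $\xi$, parts (a) and (c) give

$$G[1]\ge\mu+\ell\eta,\qquad G(\|Ju\|^2<\kappa)\le\eta/2\quad\text{for all unit }u.\tag{16}$$

The algorithm alternates two operations. Measures dominated by $Q$ are regarded as weights on the $n$ observations.

**Pruning.** Given a finite list in $\Theta$, set $Q_1=Q$. While $Q_k[1]\ge\mu$, choose a member $\theta_k$ of the list and a measure $0\le A_k\le Q_k$ of mass $\mu$ that together minimize

$$\max_{U\in\mathcal M}A_k[\psi_{\theta_k}^\top U\psi_{\theta_k}].$$

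Then set $Q_{k+1}=Q_k-A_k$. Return the chosen parameters. For each candidate the minimization is a convex program. At most $\ell$ parameters are returned, since $(\ell+1)\mu>1$.

**Lemma C.1.** *There is $C_2\ge1$ with the following property. If the input contains a point within distance $\rho\ge1$ of $\theta_0$, then the output contains a point within distance $C_2\rho$.*

*Proof.* Set $G_1=G$. Let $O_k$ be the pointwise minimum of $G_k$ and $A_k$, and set $G_{k+1}=G_k-O_k$. By induction, $G_k\le Q_k$.

If every $O_k$ had mass below $\eta$, then by (16) the remaining mass at termination would be at least $\mu$. This contradicts the stopping rule. Let $k$ be the first index with $O_k[1]\ge\eta$.

Then $G_k[1]\ge\mu$. Thus the good input point, paired with a scaled-down copy of $G_k$, is feasible at step $k$. By (5) and Lemma A.2(b), the minimum at that step is at most $C\rho^2$.

If $\theta_k\ne\theta_0$, let $u\in\mathcal U$ be the unit vector along $\theta_k-\theta_0$. Then

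$$\|\theta_k-\theta_0\|\,\|Ju\|^2=u^\top\psi_{\theta_k}-u^\top\psi_0.$$

Square this identity and integrate against $O_k$. The right side gives at most $C\rho^2$, because $O_k\le A_k$ and $O_k\le G$. By (16), the left side gives at least $\|\theta_k-\theta_0\|^2\kappa^2\eta/2$. ∎

**Refinement.** Given $\bar\theta\in\Theta$ and $\rho\ge1$, write $J_i=J(x^{(i)})$ for observation $i$, and define

$$\Phi_i(u)=\min\Big\{B,\ -\rho^{-1}u^\top\psi_{\bar\theta}(x^{(i)})-\tfrac12\|J_iu\|^2\Big\}.$$

This is the decrease in that observation's loss from $\bar\theta$ to $\bar\theta+\rho u$, rescaled and capped. With $\tau=\rho^{2/3}$, solve the convex program

$$\text{maximize }\ \frac1n\sum_i\Phi_i(u_i)\quad\text{subject to}\quad Y\in\tau\mathcal M,\quad u_iu_i^\top\preceq Y\ \text{ for all }i.\tag{17}$$

A *trial* then draws $q$ indices independently and uniformly. It minimizes the sum of $\|J_i(u-u_i)\|^2$ over the drawn indices, subject to $u\in\mathcal U$. If $\hat u$ is the minimizer, the trial returns a projection of $\bar\theta+\rho\hat u$ onto $\Theta$.

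**Lemma C.2.** *There are constants $R\ge2C_2$ and $C_3$ with the following property. Let $q=\lceil C_3\log(2r)\rceil$, $\rho\ge R$ and $\|\bar\theta-\theta_0\|\le\rho$. With probability at least $\alpha_0^q/2$, a trial returns a point within distance $\rho/(2C_2)$ of $\theta_0$.*

*Proof.* Put $u_*=(\theta_0-\bar\theta)/\rho$, so that $u_*u_*^\top\in\mathcal M$.

*Step 1: the program denoises the clean observations.* Let $V(\tau)\le B$ be the value of (17). Each $\Phi_i$ is concave and vanishes at zero. Scaling a feasible point therefore gives $V(\tau)\ge\frac{\tau}{\tau+1}V(\tau+1)$. Hence $V(\tau+1)-V(\tau)\le B/\tau$.

Take an optimal solution at level $\tau$. Replace $Y$ by $Y+u_*u_*^\top$, and let each observation choose the better of $u_i$ and $u_*$. This is feasible at level $\tau+1$, so

$$\frac1n\sum_i\big(\Phi_i(u_*)-\Phi_i(u_i)\big)_+\le B/\tau.\tag{18}$$

Since $\psi_{\bar\theta}=\psi_0-\rho\Gamma u_*$, the uncapped expression in $\Phi_i(u)$ equals

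$$\tfrac12\|J_iu_*\|^2-\tfrac12\|J_i(u-u_*)\|^2-\rho^{-1}u^\top\psi_0(x^{(i)}).$$

Using $\|J_iu_*\|^2\le B$, we obtain

$$\tfrac12\|J_i(u_i-u_*)\|^2\le\Phi_i(u_*)-\Phi_i(u_i)+\frac{|u_*^\top\psi_0(x^{(i)})|+|u_i^\top\psi_0(x^{(i)})|}{\rho}.$$

Now $(u_i^\top\psi_0)^2\le\psi_0^\top Y\psi_0$, and $Y/\tau\in\mathcal M$. Integrating over $i$ against $G$, and using (18) and Lemma A.2(b), gives

$$G\big[\|J_i(u_i-u_*)\|^2\big]\le C\big(1/\tau+\sqrt\tau/\rho\big)\le C\rho^{-2/3}.\tag{19}$$

*Step 2: a small clean subsample suffices.* Since $G\le Q$, a uniform draw can be realized as a mixture that uses $\bar G=G/G[1]$ with probability $G[1]\ge\alpha_0$. Condition on all $q$ draws using $\bar G$, an event of probability at least $\alpha_0^q$. Let $\hat\Gamma$ be the average of $\Gamma$ over the draws.

By (19), (A5), symmetrization and Markov's inequality, the following both hold with conditional probability at least $1/2$:

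$$\frac1q\sum_{i\text{ drawn}}\|J_i(u_i-u_*)\|^2\le C\rho^{-2/3},\qquad\sup_{M\in\mathcal M}|\langle M,\hat\Gamma-\bar G[\Gamma]\rangle|\le C\sqrt{\frac{\log(2r)}q}.$$

Put $v=(\hat u-u_*)/2\in\mathcal U$. Since $u_*$ is feasible in the trial, the first bound and the triangle inequality give $v^\top\hat\Gamma v\le C\rho^{-2/3}$. By (16) and the second bound,

$$\frac\kappa2\|v\|^2\le\bar G[\|Jv\|^2]\le C\big(R^{-2/3}+C_3^{-1/2}\big).$$

Choose $R$ and $C_3$ so that $\|v\|\le1/(8C_2)$. The returned point is then within distance $4\rho\|v\|\le\rho/(2C_2)$ of $\theta_0$. ∎

*Proof of Theorem 3.3.* Start with any one-point list in $\Theta$ and with $\rho=D$. While $\rho\ge R$, perform the following stage:

1. Run $\lceil2\alpha_0^{-q}\log((1+\log_2D)/\delta)\rceil$ trials from each member of the list.
2. Prune the collection of all returned points, and take the result as the new list.
3. Halve $\rho$.

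Suppose the list at the start of a stage has a member within distance $\rho$ of $\theta_0$. By Lemmas C.2 and C.1, the new list has a member within distance $\rho/2$, except with probability $\delta/(1+\log_2D)$. There are at most $1+\log_2D$ stages, and the final radius is below $R$. Lemma A.2 contributes a further failure probability $\delta$.

Finally, $\alpha_0^{-q}\le(\ell+1)(2r)^{C_3\log(\ell+1)}$, which gives the running time. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.3 with $\ell=1$ and $\alpha=1-\bar\varepsilon$. Start Definition 3.1 at its output, with $\rho_0=R$.

If $C_1\zeta\le1$, Appendix B bounds the error by $5C_1\zeta$. Otherwise, the rounds move the estimate by at most $4R$ in total, so the error is at most $5R\le5RC_1\zeta$. ∎

## D Proofs for Section 4

*Proof of Proposition 4.1.* We check the assertions in turn.

*Condition (A1).* A unit vector $u$ parallel to a difference of two parameters has at most $2d+2$ nonzero entries in each $E_j$. Each index belongs to at most two sets $E_j$. Hence

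$$\|uu^\top\|_{(1)}=\sum_j\|u_{E_j}\|_1^2\le4d+4.$$

Also $\|I/r\|_{(1)}\le2$. We may take $D=1+2\beta\sqrt r$.

*Projection.* Clip all coordinates to $[-\beta,\beta]$. Weight each edge by the reduction in squared distance obtained by keeping its clipped value instead of zero. Then find a maximum-weight subgraph with degrees at most $d$, which takes polynomial time (Gabow, 1983).

*Identity (2).* The identity holds for compactly supported $f$. By condition 2, there are compactly supported $C^1$ cutoffs $0\le\chi_k\le1$ such that $\chi_k\to1$ and $\nabla_h\chi_k\to0$ pointwise, with $\nabla_h\chi_k$ bounded uniformly in $k$. Products of one-dimensional cutoffs suffice. The functions $\psi_0$ and $J$ are bounded by condition 3. Dominated convergence applied to $\chi_kf$ now gives (2).

*The bounds on $\Gamma$.* We have

$$\langle M,\Gamma\rangle=\sum_j\sum_{e,e'\in E_j}M_{ee'}\,h_j\,\partial_jt_e\,\partial_jt_{e'}\le K_0\|M\|_{(1)}.$$

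There are at most $2r^2$ triples $(j,e,e')$. For each triple, the corresponding signed sum over $q$ points is sub-Gaussian with variance proxy $qK_0^2$. The expected maximum of their absolute values is at most $K_0\sqrt{2q\log(4r^2)}$. This proves (A5).

*The bound on $H_\theta$.* Write $\psi_\theta=\sum_j\psi^{(j)}$, where $\psi^{(j)}$ is supported on $E_j$ and

$$\psi^{(j)}_e=\partial_j(h_j\partial_jt_e)+\sum_{e'\in E_j}\theta_{e'}\,h_j\,\partial_jt_e\,\partial_jt_{e'}.$$

Every partial derivative of this function is bounded by $K_1=K_0(1+(d+2)\beta)$.

Write $j\sim k$ if $k\in W_j$, or if $j$ and $k$ are adjacent in the graph of $\theta$. If $j\not\sim k$, then $\partial_k\psi^{(j)}_e$ vanishes unless $e$ is the pair $\{j,k\}$, which lies in $E_k$. Consequently, $\partial_k\psi_\theta$ is a sum of at most $2d+2$ vectors with entries bounded by $K_1$: one supported on $E_j$ for each $j\sim k$, and one more supported on $E_k$.

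As $k$ varies, each $E_j$ occurs at most $2d+2$ times. Since $h_k\le1$, Cauchy–Schwarz gives

$$\langle M,H_\theta^\top H_\theta\rangle\le\sum_k(\partial_k\psi_\theta)^\top M\,\partial_k\psi_\theta\le(2d+2)^2K_1^2\,\|M\|_{(1)}.$$

This completes (A2). ∎

*Proof of Theorem 4.2.* Both families satisfy the conditions of Proposition 4.1. On the cube, the functions in condition 3 are fixed polynomials. In the square root model, they are $h_j$ times finite sums of products of powers of the coordinates in $W_j$, and so they are bounded.

*Reduction of (A4) to single nodes.* For a unit vector $v\in\mathbb R^{E_j}$, let $q_{j,v}=h_j(v^\top\partial_jt_{E_j})^2$. It suffices to show that $P(q_{j,v}<\kappa)\to0$ as $\kappa\to0$, uniformly in $j$, $v$ and the model.

Indeed, for a unit vector $u$ we can write $u^\top\Gamma u=\sum_jc_jq_{j,v_j}$, where $c_j=\|u_{E_j}\|^2$ and $1\le\sum_jc_j\le2$. Suppose each $P(q_{j,v_j}<\kappa)\le\eta$. By Markov's inequality, $\sum_jc_j1\{q_{j,v_j}<\kappa\}\le1/2$ with probability at least $1-4\eta$. On that event, $u^\top\Gamma u\ge\kappa/2$.

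*The truncated Gaussian model.* Here $q_{j,v}=(1-x_j^2)^2(a^\top x)^2$ for a vector $a$ with $\|a\|\ge1$. Color the true graph with $d+1$ colors. Some color class $S$ has $\|a_S\|^2\ge1/(d+1)$. Given the other coordinates, those in $S$ are independent, with densities bounded by $K_2=e^{2(d+1)\beta}$.

A linear combination of such variables with a unit coefficient vector has density at most $\sqrt2K_2$ (Rudelson and Vershynin, 2015, Theorem 1.2). Hence $a^\top x$ has a bounded density, as does $x_j$. If $q_{j,v}<\kappa$, then $1-x_j^2$ or $|a^\top x|$ is below $\kappa^{1/4}$. Thus $P(q_{j,v}<\kappa)\le C\kappa^{1/4}$.

*The square root model.* By Markov's inequality, all coordinates within graph distance two of $j$ are at most $T$, except with probability $(d^2+1)\beta/T$. Condition on this event and on the coordinates outside $W_j$. The density of $x_{W_j}$ on $(0,T]^{W_j}$ is then bounded by a constant $K_3(T,d,\beta)$. Therefore

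$$P(q_{j,v}<\kappa)\le\frac{(d^2+1)\beta}T+K_3\operatorname{Leb}\{x\in(0,T]^{W_j}:q_{j,v}(x)<\kappa\}.$$

The function $2\sqrt{x_j}\,v^\top\partial_jt_{E_j}$ is a nonzero affine function of $(\sqrt{x_k})_{k\in W_j}$. Hence $q_{j,v}$ vanishes only on a null set. By compactness of the unit sphere and dominated convergence, the Lebesgue measure above tends to zero uniformly in $v$. Up to relabeling, it depends on $j$ only through $|W_j|\le d+1$. Choosing first $T$ large and then $\kappa$ small proves (A4).

*The lower bound.* Set all parameters to zero except the coefficient $\vartheta_j\in[-2,-1]$ of $x_j$ in the first family, or of $x_j^2$ in the second. These product distributions satisfy the assumptions. The Kullback–Leibler divergence between two of them is at most $C\|\vartheta-\vartheta'\|^2$.

First use uncontaminated data with $\vartheta_j\in\{-1,-1-c/\sqrt n\}$. For small $c$, Assouad's lemma applies to any estimator rounded to this hypercube. It gives a vertex at which at least $m/4$ coordinates are wrong in expectation. At least $m/8$ are then wrong with probability at least $1/8$. This forces an error of order $\sqrt{m/n}$.

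Next take two parameters that differ by $c\varepsilon$ in one coordinate. By Pinsker's inequality, their distributions are within total variation distance $\varepsilon$. Their Tukey–Huber neighborhoods therefore intersect (Chen, Gao and Ren, 2018, proof of Theorem 5.1). On data from a common member, any estimator has error at least $c\varepsilon/2$ with probability at least $1/2$ for one of the two parameters.

Taking the larger of the two lower bounds completes the proof. ∎
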